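# The Length of a Transient Swamp: A 3/2 Law for Alternating Least Squares on Rank-Two Tensors of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze alternating least squares (ALS), with two terms, a Gaussian start and exact arithmetic, on a sum $U+W$ of two unit separable tensors of order $d\to\infty$. The angles between corresponding factors of $U$ and $W$ are independent and identically distributed and satisfy a mild moment condition. This covers uniformly random factors and any constant acute angle. The overlap $\eta=\langle U,W\rangle$ is then exponentially small in $d$. With probability at least $1/2-o(1)$, one pass reduces the error to $o(1)$. With probability at least $p/2-o(1)$, the error stays above $1-o(1)$ for at least $|\eta|^{-1/4}$ passes. If $\eta>0$, then with probability at least $p/4-o(1)$ the iteration enters a swamp and leaves it again after $\eta^{-3/2+o(1)}$ passes. The constant $p$ is always positive. It tends to $1$ as the dimension of the random factors grows, or as the constant angle tends to $\pi/2$.

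**Keywords:** Alternating Least Squares, Block Coordinate Descent, Tensor approximation, Swamp, Valley, Random initialization

**AMS Subject Classification (2020):** 15A69; 37N30; 65K10

## 1 Introduction

Consider the problem of fitting a tensor $T\in(\mathbb R^n)^{\otimes d}$ by a sum $X$ of a few separable terms, each a tensor product of $d$ factors. The standard method is alternating least squares (ALS):

```
draw all factors at random
repeat:
    for j = 1, ..., d:
        choose the j-th factors of all terms to minimize ||T - X||.
```

As in [8], one update is a **micro-step** (or step) and one cycle through the modes is a **pass**. When $T$ is given as a short sum of separable terms, a pass can be carried out at a cost linear in $d$ [2]. This avoids the curse of dimensionality only if the number of passes is moderate.

The known obstacle is the **swamp**, a long stretch in which the error hardly moves [6]. A swamp is **transient** if the iteration eventually leaves it. Two questions determine what swamps cost:

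1. How often does a random start lead into a swamp?
2. Does the iteration come out again, and after how many passes?

Paatero [9] constructed problems in which the straight path to the solution crosses a degenerate region, and observed swamps there. Gong, Mohlenkamp and Young [4] and Mohlenkamp [7] studied the error landscapes of rank-two targets and located narrow valleys in them. In [7] transient swamps are attributed to valleys that issue from essential discontinuities. Mohlenkamp, Young and Bárány [8] then solved the dynamics of block coordinate descent in a model quadratic valley. They found that, for symmetric walls, each micro-step is a weighted average plus a small drift. These works identify a mechanism, but they do not follow ALS itself from a random start to the exit.

Convergence theory addresses other regimes. Local convergence is proved in [11], and with explicit rates for orthogonal and incoherent targets in [5]. Sublinear terminal convergence for particular rank-one problems is shown in [3]. Global guarantees for a parallel variant with many extra terms are given in [1]. Polynomial lower bounds are known for tensor power iteration on overcomplete targets [12]. Sharan and Valiant [10] observed that ALS stalls when several terms pursue the same component, and such a collision is the first stage of our argument. We know of no earlier result that determines the duration of a transient swamp of randomly started ALS.

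Here we address both questions for targets $T=U+W$ of rank two and high order, fitted with two terms. The overlap $\eta=\langle U,W\rangle$ is exponentially small, so the components are almost orthogonal and an exact fit exists. Section 2 gives the model and the main theorem, which shows the following.

- With probability at least about one half, a single pass reduces the error to $o(1)$.
- With probability bounded away from zero, ALS needs exponentially many passes in $d$. For nearly orthogonal factors this probability approaches one half.
- If $\eta>0$, then with probability bounded away from zero the swamp is transient and lasts $\eta^{-3/2+o(1)}$ passes.

For random factors in $\mathbb R^2$ the last figure is $2^{3d/2+o(d)}$, which exceeds the number of entries of the tensor.

The link with [8] is equation (7) below. After a collision, the share of the weight carried by one term obeys an averaging recurrence of the kind found there, with weights that change in time. In Section 3 we show that a random start reaches a state in which this recurrence keeps both shares away from zero. In Section 4 we follow the iteration along the valley and out of it. Section 5 discusses consequences and limitations.

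## 2 ALS Dynamics on a Rank-Two Target

### 2.1 The Model Problem

Fix $n\ge2$. Let $u_j,w_j\in\mathbb R^n$ be unit vectors and set

$$U=u_1\otimes\cdots\otimes u_d,\qquad W=w_1\otimes\cdots\otimes w_d,\qquad T=U+W,\qquad \eta=\langle U,W\rangle .$$

Let $\phi_j\in(0,\pi/2)$ be the angle between the lines spanned by $u_j$ and $w_j$, and let $t_j=\tan\phi_j$. We assume that the $\phi_j$ are independent, with a common law that does not depend on $d$, and that

$$\mathbb E\,(t_j^{\epsilon}+t_j^{-\epsilon})<\infty\quad\text{for some }\epsilon>0. \tag{1}$$

With $\kappa=-\mathbb E\log\cos\phi_j>0$ we have $|\eta|=e^{-\kappa d+o(d)}$. Two examples are the **constant angle model** $\phi_j=\phi$, and the **uniform model**, in which all $u_j,w_j$ are independent and uniform on the sphere. In the uniform model with $n=2$ we have $\kappa=\log 2$.

We run ALS with two terms, in exact arithmetic and without regularization. The initial factors are standard Gaussian vectors, independent of each other and of $T$. Let $\tau\le\infty$ be the number of passes needed to reach $\|T-X\|\le1/2$. Any fixed level in $(0,1)$ could replace $1/2$.

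**Theorem 2.1.** *There is a constant $p\in(0,1]$, depending only on the law of the angles, such that the following hold as $d\to\infty$.*

*(a) With probability at least $1/2-o(1)$, $\tau=1$.*

*(b) With probability at least $p/2-o(1)$, $\tau\ge|\eta|^{-1/4}$.*

*(c) Suppose the sign of $W$ is chosen so that $\eta>0$. With probability at least $p/4-o(1)$, $\tau$ is finite and*

$$\tau=\eta^{-3/2}\,e^{O(d^{0.6})}.$$

*Moreover, $p\to1$ along any family of laws for which $\kappa\to\infty$ and $\mathbb E(\log t_j-\kappa)^2$ stays bounded. This includes the constant angle model as $\phi\to\pi/2$ and the uniform model as $n\to\infty$.*

*Proof.* The details are in Sections 3 and 4. Each initial term has a larger inner product, in modulus, with one of $U$ and $W$. By Section 3.1, each of the four combinations has probability $1/4+o(1)$. If the two terms favor different components, Lemma 3.1(i) gives (a).

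By Lemma 3.3 and Proposition 3.4, with probability at least $p/4-o(1)$ both terms favor $U$ and the iteration performs a *locked run*, as defined in Section 2.3. If $\eta>0$, then with probability at least $p/8-o(1)$ this happens and the run is *positive*. Exchanging $U$ and $W$ doubles both probabilities. Proposition 4.1 shows that a locked run implies the bound in (b), and Proposition 4.7 shows that a positive run implies the estimate in (c). The properties of $p$ are in Lemma 3.2. □

Throughout, $d$ is large. Constants may depend on $n$ and on the law of the angles, but not on $d$ or on the step. We write:

- $A=O_*(B)$ if $|A|\le d^CB$;
- $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le e^{Cd^{0.6}}B$;
- $A\approx B$ if $A,B>0$ and $A\lesssim B\lesssim A$.

The number $L=\lceil e^{d^{0.9}}\rceil$ dominates every factor hidden by $\lesssim$, but is smaller than every positive power of $1/|\eta|$. By (1), with probability $1-o(1)$ and for some constant $c_0>0$,

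$$d^{-C}\le t_j\le d^C\ \text{ for all }j,\qquad |\eta|\approx e^{-\kappa d},\qquad \sqrt{|\eta|}\le\prod_j\frac{1+\cos\phi_j}{2}\le e^{-2c_0d}. \tag{2}$$

We assume (2) in all deterministic arguments.

### 2.2 The Micro-step

Choose unit vectors $v_j\perp u_j$ such that $w_j$ is a multiple of $u_j+t_jv_j$. For $a\in\mathbb R^d$ put

$$x(a)=\bigotimes_j(u_j+a_jv_j),\qquad\text{so that}\qquad U=x(0),\quad W=\eta\,x(t).$$

Scale each factor of $X$ to have inner product $1$ with the corresponding $u_i$. For a step on mode $j$, let $x_1,x_2$ be the tensor products of the factors of the two terms over the modes $i\ne j$. Define

$$G_{ll'}=\langle x_l,x_{l'}\rangle,\qquad K_l=\Big\langle x_l,\bigotimes_{i\ne j}(u_i+t_iv_i)\Big\rangle,$$

$$N_1=G_{22}-G_{12},\qquad M_1=G_{22}K_1-G_{12}K_2,$$

and define $N_2,M_2$ by exchanging the indices $1$ and $2$. By the normal equations, the new factors, including their weights, are $\alpha_1(u_j+a_jv_j)$ and $\alpha_2(u_j+b_jv_j)$, where

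$$\alpha_l=\frac{N_l+\eta M_l}{\det G},\qquad \alpha_1a_j=\frac{\eta t_jM_1}{\det G},\qquad \alpha_2b_j=\frac{\eta t_jM_2}{\det G}. \tag{3}$$

From the end of the first pass on, we therefore have $X=\alpha_1x(a)+\alpha_2x(b)$. We write

$$\delta=b-a,\qquad \mu=\alpha_1+\alpha_2,\qquad \beta=\alpha_2/\mu,\qquad R=T-X .$$

After a step, $R$ is orthogonal to $y\otimes x_1$ and $y\otimes x_2$ for every vector $y$ in mode $j$. In particular, $R$ is orthogonal to $x(a)$ and $x(b)$, and the step lowers $\|R\|^2$ by exactly $\|\Delta X\|^2$.

### 2.3 Reduction to the Valley Recurrence

Call the pairs $(a_i,b_i)$, $i\neq j$, the **window** of the step. With norms and inner products taken over the window, let

$$h=\|a\|+\|b\|,\qquad Q=\|\delta\|^2,\qquad S=\langle t,\delta\rangle,\qquad P_1=\langle b,\delta\rangle,\qquad P_2=-\langle a,\delta\rangle .$$

If $h\le e^{-d^{1/4}}$, then expanding the products gives

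$$\begin{aligned}N_1&=P_1+O(\|b\|^2h^2),& M_1&=-S+O_*(h^2),\\ N_2&=P_2+O(\|a\|^2h^2),& M_2&=S+O_*(h^2).\end{aligned} \tag{4}$$

**Lemma 2.2.** *Suppose that $|\eta|\le h\le1/L$ and $Q\gtrsim h^2$. Then the step produces*

$$\beta=\frac{P_2+\eta S}{Q}+\tilde O(h^2+|\eta|), \tag{5}$$

*and, provided $\beta\ne0,1$,*

$$a_j+\beta\delta_j=\eta t_j\big(1+\tilde O(h)\big),\qquad \beta(1-\beta)\delta_j=\eta t_j\Big(\frac SQ+\tilde O(1)\Big). \tag{6}$$

*Proof.* We have $N_1+N_2=Q+O(h^4)$ and $M_1+M_2=N_1K_1+N_2K_2=Q+O_*(h^3)$. Hence $\Sigma=\mu\det G$ equals $Q(1+\tilde O(h^2+|\eta|))$. By (3), the three left sides are

$$\frac{N_2+\eta M_2}{\Sigma},\qquad \eta t_j\frac{M_1+M_2}{\Sigma},\qquad \eta t_j\frac{M_2-\beta(M_1+M_2)}{\Sigma}.$$

Now insert (4). □

When following many steps, we number them by $k$, write $a_k,b_k,\delta_k,\beta_k$ for the values created at step $k$, and extend $t_k$ periodically. The window of step $k$ is indexed by $I_k=\{k-d+1,\dots,k-1\}$. Note that $P_2+\eta S=\sum_i(\eta t_i-a_i)\delta_i$. If Lemma 2.2 applies at step $k$ and at all steps in $I_k$, then (5) and (6) give

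$$\beta_k=\sum_{i\in I_k}\frac{\delta_i^2}{Q_k}\,\beta_i+\tilde O\Big(h_k^2+|\eta|+|\eta|\max_{i\in I_k}\frac{h_i}{h_k}\Big). \tag{7}$$

This has the form of the symmetric valley update in [8]. Once all the $\beta_i$ in a window have the same sign, averaging cannot bring them closer to $0$. Only the error term can do so.

A **locked run** is a sequence of $d$ consecutive steps after the first pass in which $Q_k\approx h_k^2\approx|\eta|$, the $\beta_k$ all have the same sign, and $1\lesssim|\beta_k|\le1/4$. We allow the two terms to be exchanged first. The run is **positive** if, in addition, $\eta>0$, $\beta_k>0$, and the $\delta_k$ all have the same sign and satisfy $|\delta_k|\approx\sqrt\eta$.

## 3 Falling into the Valley

### 3.1 The Random Start

Let $y_{1i},y_{2i}$ be the initial factors, scaled as in Section 2.2. Their inner products with $u_i+t_iv_i$ are

$$\xi_i=1+t_iC_i,\qquad \zeta_i=1+t_iC_i',$$

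where the $C_i,C_i'$ are standard Cauchy variables, independent of each other and of $T$. Put

$$A_j=\eta\prod_{i>j}\xi_i,\qquad B_j=\eta\prod_{i>j}\zeta_i .$$

Then $A_0$ is the inner product of the first initial term with $W$ divided by its inner product with $U$. The same holds for $B_0$ and the second term.

Given $\phi_i=\phi$, the law of $Y=\xi_i\cos\phi$ is the harmonic measure of the upper half-plane at $e^{\mathrm i\phi}$. Mapping the half-plane to a strip gives

$$\mathbb E\,|Y|^{\mathrm i\omega}=\frac{\cosh(\omega(\pi/2-\phi))}{\cosh(\omega\pi/2)},\qquad \mathbb E\,\operatorname{sgn}(Y)|Y|^{\mathrm i\omega}=\frac{\sinh(\omega(\pi/2-\phi))}{\sinh(\omega\pi/2)} . \tag{8}$$

So $\log|Y|$ has conditional mean $0$ and variance $\phi(\pi-\phi)$. It follows that $\mathbb E\log|\xi_i|=\kappa$, and that $d^{-1/2}(\log|A_0|,\log|B_0|)$ converges to a pair of independent centered Gaussians.

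For $t>0$ and $C$ standard Cauchy, $\log|1+tC|$ has density at most $1+1/t$. Hence, for any fixed $\Xi\in\mathbb R$ and $\epsilon\le1/2$,

$$\mathbb P\big(|1-\Xi\,(1+tC)^{\pm1}|\le\epsilon\big)\le3\epsilon(1+1/t). \tag{9}$$

Chernoff bounds, the central limit theorem and (9) show that the following hold with probability $1-o(1)$, together with their analogues under the exchange of $U$ and $W$.

- **(E1)** $|\xi_i|^{\pm1},|\zeta_i|^{\pm1}\le d^C$, and $|A_i/A_j|,|B_i/B_j|\le d^C$ for $i\ge j$.
- **(E2)** $|A_j|\approx|B_j|\approx e^{-\kappa j}$. Likewise, each product of independent factors used below has modulus $\approx$ the exponential of its mean log-modulus.
- **(E3)** $\log|A_0|$ and $\log|B_0|$ have modulus at least $d^{0.45}$. For $|j-d/2|\le2d^{2/3}$, $\log|A_j/B_j|$ has constant sign and modulus at least $d^{0.45}$.
- **(E4)** Each of the $O(d)$ expressions $1-\Xi(1+tC)^{\pm1}$ pointed out below, with $\Xi$ and $t$ not depending on $C$, has modulus at least a fixed negative power of $d$.

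### 3.2 The First Pass

Let $D=\lfloor3d/4\rfloor$. For $j\le D$ put $\hat a_j=t_jA_j$ and $\hat b_j=t_jB_j$.

**Lemma 3.1.** *Assume (E1)–(E4).*

*(i) If exactly one of $|A_0|,|B_0|$ is less than $1$, then $\|T-X\|=o(1)$ after one pass.*

*(ii) If both are less than $1$, then the first pass produces $|a_j|,|b_j|\lesssim e^{-\kappa j}$ for $j<d$. For $j\le D$, both $a_j/\hat a_j$ and $b_j/\hat b_j$ are $1+O(e^{-d^{0.4}})$.*

*Proof.* We prove (ii) by induction on $j$. By (E1) and (E3), the modes already updated contribute factors $1+O_*(e^{-d^{0.45}})$ to $G_{ll'}$ and $K_l$. Up to such factors, $\eta K_1=A_j$, $\eta K_2=B_j$, and $\rho=G_{12}/G_{22}$ equals

$$\rho_j=\prod_{i>j}\frac{\langle y_{1i},y_{2i}\rangle}{\|y_{2i}\|^2}.$$

Since $\|y_{1i}\|$ and $\|y_{2i}\|$ have the same law, each factor has mean log-modulus $-\kappa'=\mathbb E\log|\cos\angle(y_{1i},y_{2i})|<0$. So $|\rho|\lesssim e^{-\kappa'(d-j)}$. Given $y_{2d}$, we have $\langle y_{1d},y_{2d}\rangle=1+\|y_{2d}-u_d\|\,C$ with $C$ standard Cauchy. Thus (E4) applies to $1-\rho_j$, and $1/(1-\rho)=O_*(1)$. By (3),

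$$a_j=\frac{t_jY}{1+Y},\qquad\text{where}\quad Y=\frac{\eta M_1}{N_1}=\frac{\eta K_1-\rho\,\eta K_2}{1-\rho}.$$

For $j\le D$ the number $\rho$ is exponentially small, so $Y=A_j(1+O_*(e^{-d^{0.45}}))$. For $D<j<d$ we get $|Y|\lesssim e^{-\kappa j}$. The argument for $b_j$ is the same.

For (i), suppose $|A_0|<1<|B_0|$, and scale the factors of the second term to have inner product $1$ with $w_i$ instead. We claim that the updated factors lie within $e^{-d^{0.4}}$ of $u_i$ and $w_i$, respectively.

If this holds for $i<j$, then by (E1) and (E3) the contractions of $T$ with $x_1$ and $x_2$ are $u_j+O_*(e^{-d^{0.45}})$ and $w_j+O_*(e^{-d^{0.45}})$. Also $|G_{12}|/G_{ll}\lesssim e^{-\kappa j-\kappa'(d-j)}$ is exponentially small. The normal equations give the claim for $j$. At the end of the pass, $X$ is the projection of $T$ onto a subspace containing tensors within $o(1)$ of $U$ and of $W$. □

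### 3.3 The Second Pass

In case (ii), the second pass replaces old entries of size $e^{-\kappa j}$ by new entries of size at most about $|\eta|e^{\kappa j}$. The two scales meet near $j=d/2$. We will show that the iteration locks if a single entry dominates there.

Extend $(t_i,\xi_i,\zeta_i)_{1\le i\le D}$ to an i.i.d. sequence indexed by $\mathbb Z$, using fresh copies for all other indices. The ratios $f_i=\hat a_i/\hat a_m$ and $g_i=\hat b_i/\hat b_m$ involve only the variables between $i$ and $m$, so the extension defines them for all $i,m\in\mathbb Z$. It is used only in the next definition.

Take constants $H$ and $J\ge H^{21}$, with $H$ sufficiently large in terms of $\min(\kappa,1)$. Put

$$\bar t_i=t_ie^{-\kappa},\qquad F_i=H\exp\big(\min(\kappa,1)\,|i-m|/100\big).$$

We call $m$ a **pivot** if the following hold.

- **(P1)** $F_i^{-1}\le\bar t_i\le F_i$ for all $i$.
- **(P2)** For $i<m$, both $|f_i|$ and $|g_i|$ are within a factor $F_i$ of $Je^{\kappa(m-1-i)}$. For $i>m$, both are at most $F_iJ^{-1}e^{-\kappa(i-m-1)}$.
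- **(P3)** $\big|\sum_{l\ge i}f_lg_l\big|\ge|f_ig_i|/F_i$ for $i<m$.

Let $p_0$ be the probability that a given index is a pivot, and set

$$\ell=\log(J/H^{20}),\qquad p=\frac{p_0\,\ell}{\kappa},\qquad \theta_m=\frac{\eta e^{2\kappa}}{\hat a_m\hat b_m}.$$

A pivot is **active** if $|m-d/2|\le d^{0.6}$ and $e^{-\ell}\le|\theta_m|\le e^{\ell}$.

**Lemma 3.2.** *The constants $H,J$ can be chosen so that $p>0$, and so that $p\to1$ along the families of laws in Theorem 2.1.*

*Proof.* The ratio $\sum_{l\ge i}f_lg_l/(f_ig_i)$ has the form $1-\Xi/\xi_{i+1}$, with $\Xi$ not depending on $C_{i+1}$. By (9), condition (P3) fails at $i$ with probability at most

$$6F_i^{-1/2}+\mathbb P(t_{i+1}<F_i^{-1/2}).$$

The sum of these bounds over $i$ tends to $0$ as $H\to\infty$. By Chebyshev's inequality it does so uniformly along the families in question.

For a fixed law, take $J=H^{21}$. Condition on the event that $\log t_m,\log t_{m+1}$ lie in a fixed bounded interval of positive probability and that $|\xi_m|,|\zeta_m|,|\xi_{m+1}|,|\zeta_{m+1}|\in[J,2J]$. This event has positive probability. Given it, (P1) and (P2) hold with probability tending to $1$ as $H\to\infty$, by the strong law of large numbers. Condition (P3) follows from (P2) for $i=m-1$, and the bound above applies for $i\le m-2$. So $p_0>0$ for large $H$.

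When $\kappa\to\infty$, take $J=e^\kappa$ and $H=e^{\sqrt\kappa}$. The variables $\log t_i-\kappa$, $\log|\xi_i|-\kappa$ and $\log|\zeta_i|-\kappa$ have bounded second moments, and the last two are centered. The Chebyshev and Hájek–Rényi inequalities give (P1) and (P2) with probability tending to $1$. Thus $p_0\to1$, and also $\ell/\kappa\to1$. □

**Lemma 3.3.** *With probability $p/4+o(1)$, we have $|A_0|,|B_0|<1$ and there is an active pivot $m$. With probability $p/8+o(1)$, this holds and also $\hat a_m\hat b_m<0$.*

*Proof.* Condition on all variables except the original $C_i$ with $i>D$, and let

$$V=\sum_{i>D}\log|\xi_i\cos\phi_i|.$$

The set of pivots and the number $B_0$ are now fixed. We have $\log|A_0|=V-V_*$ and $\log|\theta_m|=V_m-V$, with $V_*$ and $V_m$ fixed. So a pivot $m$ with $|m-d/2|\le d^{0.6}$ is active exactly when $V\in[V_m-\ell,V_m+\ell]$.

These intervals are disjoint. Indeed, for pivots $m<m'$, (P2) gives $|\theta_{m'}/\theta_m|\ge J^2/(4H^2)>e^{2\ell}$. Let $\mathcal S$ be their union.

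The following estimates hold in probability with respect to the conditioned variables. First, $V_{\lfloor d/2\rfloor}=O(\sqrt d)$. Second, for each fixed $C$ and uniformly in $|m-d/2|\le C\sqrt d$,

$$V_m=V_{\lfloor d/2\rfloor}+2\kappa(m-d/2)+o(\sqrt d).$$

Third, by stationarity and the ergodic theorem, each subinterval of this range contains $p_0$ times its length in pivots, up to a uniform $o(\sqrt d)$. Hence, on the scale $\sqrt d$, the set $\mathcal S$ has asymptotic density $2\ell p_0/(2\kappa)=p$ in every bounded interval. In particular $p\le1$.

Finally, apply Fourier inversion to (8). A positive fraction of the $\phi_i$ are bounded away from $0$. So the product over $i>D$ of the first transforms, evaluated at $\omega/\sqrt d$, converges to a Gaussian transform with an integrable majorant. The product of the second transforms has exponentially small integral. Thus the pair $(V/\sqrt d,\ \operatorname{sgn}\prod_{i>D}\xi_i)$ converges in total variation to a nondegenerate Gaussian together with an independent fair sign.

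The conditional probability of $\{V<V_*,\,V\in\mathcal S\}$ is therefore $p$ times that of $\{V<V_*\}$, up to $o(1)$. Prescribing the sign of $\hat a_m\hat b_m$ halves it. Integrating over $\{|B_0|<1\}$ proves the lemma. □

**Proposition 3.4.** *Assume (E1)–(E4) and $|A_0|,|B_0|<1$, and let $m$ be an active pivot. Then the steps $d+m-1,\dots,2d+m-2$ form a locked run. It is positive if $\eta>0$ and $\hat a_m\hat b_m<0$.*

*Proof.* Write $a_j',b_j'$ for the values created at step $d+j$, $j\ge0$. The window of that step consists of old entries $(a_i,b_i)$ with $j<i<d$, and new entries $(a_i',b_i')$ with $0\le i<j$.

*The old entries.* Fix $j\le2d/3$. Form $\hat h,\hat P_1,\hat P_2$ from the vectors $\hat a=(\hat a_i)_{j<i\le D}$ and $\hat b=(\hat b_i)_{j<i\le D}$. By (E1), their norms are within a power of $d$ of $|\hat a_{j+1}|$ and $|\hat b_{j+1}|$. The ratios

$$\frac{\langle\hat a,\hat b\rangle}{\hat a_{j+1}\hat b_{j+1}},\qquad \frac{\hat P_1}{\|\hat b\|^2},\qquad \frac{\hat P_2}{\|\hat a\|^2}$$

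have the forms $1-\Xi/\xi_{j+2}$, $1-\Xi/\zeta_d$ and $1-\Xi/\xi_d$. So (E4) gives

$$|\langle\hat a,\hat b\rangle|\ge d^{-C}\|\hat a\|\|\hat b\|,\qquad |\hat P_1|\ge d^{-C}\|\hat b\|\hat h,\qquad |\hat P_2|\ge d^{-C}\|\hat a\|\hat h. \tag{10}$$

By Lemma 3.1 and (10), the old entries contribute $(1+o(1))\hat P_l$ to $P_l$.

*Far from the pivot.* Let $j_0=\lfloor d/2-d^{2/3}\rfloor$. We claim that $|a_j'|,|b_j'|\lesssim|\eta|e^{\kappa j}$ for $j\le j_0$. If this holds before $j$, then the new entries are $\lesssim e^{-\kappa j}e^{-2\kappa d^{2/3}}$ and are negligible. By (4) and (10),

$$|N_l+\eta M_l|\ge\tfrac12|\hat P_l|\gtrsim e^{-2\kappa j},\qquad |M_l|\lesssim e^{-\kappa j}.$$

The claim for $j$ follows from (3).

*Near the pivot.* By (E3), after exchanging the terms if necessary, $|A_j/B_j|\le e^{-d^{0.45}}$ for $j_0\le j\le m$. By (10), in this range

$$\hat P_1=(1+o(1))\|\hat b\|^2,\qquad \hat P_2=-(1+o(1))\langle\hat a,\hat b\rangle .$$

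Note that $|\hat a_m|\approx|\hat b_m|\approx\sqrt{|\eta|}$. Put $\theta=\theta_m$, $f_j'=a_j'/\hat a_m$ and $g_j'=b_j'/\hat b_m$. Also put $\bar S=S/(e^\kappa\hat b_m)$, $\bar P_1=P_1/\hat b_m^2$ and $\bar P_2=P_2/(\hat a_m\hat b_m)$. As long as $h\le|\eta|^{1/2-o(1)}$, equations (3) and (4) read

$$f_j'=-\theta\bar t_j\,\frac{\bar S+o(1)}{\bar P_1+o(1)},\qquad g_j'=\theta\bar t_j\,\frac{\bar S+o(1)}{\bar P_2+o(1)}. \tag{11}$$

Define the *size* of a set of entries to be the sum of $(1+\bar t_i)(|a_i/\hat a_m|+|b_i/\hat b_m|)$ over the set. The new entries with $i\le j_0$ and the old entries with $i>D$ have size $o(1)$. We claim that

$$|f_j'|,\,|g_j'|\le|\theta|\,F_{j+1}^8\,J^{-1}e^{-\kappa r}\qquad\text{for }j_0<j\le m-2,\quad r=m-2-j. \tag{12}$$

If (12) holds before $j$, then summing it shows that the new entries have size at most $H^{10}|\theta|/J\le H^{-10}\min(1,|\theta|)$. Write $F=F_{j+1}$. By (P1) and (P2), the old entries contribute at most $F^3Je^{\kappa r}$ to $|\bar S|$. By (P2) and (P3), their contributions to $\bar P_1$ and $\bar P_2$ have modulus at least $\frac12F^{-3}J^2e^{2\kappa r}\ge1$. Since $\bar t_j\le2F$, equation (11) gives (12) for $j$.

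Now take $j=m-1$. Apart from the old entry $m$, the window has size at most $H^{-9}\min(1,|\theta|)$. Call these other entries the *remainder*. By (11), both $f_{m-1}'$ and $g_{m-1}'$ are

$$-\theta\,\bar t_{m-1}\bar t_m\big(1+O(H^{-8})\big).$$

Call this new entry the *leader*. By (P1), the size of the remainder is $O(H^{-6})\min(1,\bar t_{m-1})\,|g'_{m-1}|$.

*Locking.* Let $\varrho=\hat a_m/\hat b_m$, so that $1\lesssim|\varrho|\le e^{-d^{0.45}}$. At the first step of the proposed run, the window consists of the old entry $m$ and the remainder. At each later step it consists of the leader, part of the remainder, and the entries created after the leader.

In either case, the dominant entry and the remainder together contribute amounts $Q^0\approx|\eta|$ to $Q$ and $P_2^0$ to $P_2$, with $-P_2^0/(\varrho Q^0)\in[2/3,3/2]$. Inductively, (6) shows that each entry created after the leader is $\lesssim\sqrt{|\eta|}$ and contributes $\beta_i\delta_i^2+\tilde O(|\eta|^{3/2})$ to $P_2$. By (5), $\beta_k$ is within $\tilde O(\sqrt{|\eta|})$ of a convex combination of $P_2^0/Q^0$ and those $\beta_i$. Hence $-\beta_k/\varrho\in[1/2,2]$ at all $d$ steps, and the run is locked.

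If $\eta>0$ and $\varrho<0$, then $\beta_k>0$. The leader and the remainder together contribute to $S_k$ a number of modulus $\gtrsim\sqrt\eta$, with the sign of the leader's $\delta$. By (6) and induction, every later $\delta_k$ in the run has that sign and has modulus $\approx\sqrt\eta$. So the run is positive. □

## 4 Dynamics in the Valley

The rest of the argument is deterministic.

### 4.1 Every Locked Run Starts a Swamp

**Proposition 4.1.** *After a locked run, $\|T-X\|\ge1-o(1)$ for at least $|\eta|^{-0.3}$ further steps.*

*Proof.* Let $k_0$ be the last step of the run. We show by induction that

$$|\eta|^{2/3}\le\sqrt{Q_k}\le|\eta|^{1/3}\qquad\text{for }k_0\le k\le k_0+|\eta|^{-0.3}.$$

While this holds, (6) gives $h_k\lesssim\sqrt{Q_k}$, and the error in (7) is $\tilde O(|\eta|^{2/3})$. So $\beta_k$ stays within $|\eta|^{1/3}$ of the convex hull of its values in the run. Put

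$$z_k=\frac{t_k\delta_k}{\sqrt{|\eta|}},\qquad \sigma_k=\frac{\operatorname{sgn}\eta}{\beta_k(1-\beta_k)},\qquad Z_k=\max_{i\in I_k}|z_i|,\qquad \bar Z_k=\max(Z_k,|z_k|).$$

Then $|\sigma_k|\approx1$ and $|\eta|^{1/6}\lesssim Z_k\lesssim|\eta|^{-1/6}$, and (6) becomes

$$z_k=\sigma_kt_k^2\,\frac{\sum_{i\in I_k}z_i}{\sum_{i\in I_k}z_i^2/t_i^2}+\tilde O(|\eta|^{1/2}). \tag{13}$$

We draw four consequences.

(i) *$|z_k|\lesssim1/Z_k$.* This is immediate from (13).

(ii) *$Z_{k+1}\gtrsim\min(\bar Z_k,1/\bar Z_k)$.* Suppose $Z_{k+1}<\bar Z_k/(2d)$, since otherwise there is nothing to prove. Then $|z_{k-d+1}|=\bar Z_k$, and the other terms in the numerator of (13) sum to at most $\bar Z_k/2$ in modulus. So $Z_{k+1}\ge|z_k|\gtrsim1/\bar Z_k$.

(iii) *If $\bar Z_k\le1/L$, then $\bar Z_{k+1}^{-2}\le\bar Z_k^{-2}+\tilde O(1)$.* We may assume $\bar Z_{k+1}<\bar Z_k$, so that $|z_{k-d+1}|=\bar Z_k$. By (13), the sums of $z_i$ over $I_k$ and over $I_{k+1}$ are both $\tilde O(\bar Z_k^3)$. Their difference is $z_k-z_{k-d+1}$. Hence $\bar Z_{k+1}\ge|z_k|\ge\bar Z_k(1-\tilde O(\bar Z_k^2))$.

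(iv) *If $\bar Z_k\ge L$, then $\bar Z_{k+1}^2=\bar Z_k^2+\tilde O(1)$.* Let $|z_e|\ge L$. Then $e>k_0$, because $|z_i|\lesssim1$ in the run. By (i), all $z_i$ with $0<|i-e|<d$ are $\tilde O(1/|z_e|)$. So (7) gives $\beta_{e+i}=\beta_e+\tilde O(z_e^{-4})$, first for $0<i<d$ and then for $i=d$. Since $|\eta|^{1/2}\lesssim|z_e|^{-3}$, equation (13) yields

$$z_{e+i}=\frac{\sigma_et_e^2t_{e+i}^2}{z_e}\big(1+\tilde O(z_e^{-2})\big),\qquad 0<i<d.$$

These values have one sign. Inserting them into (13) gives $z_{e+d}=z_e(1+\tilde O(z_e^{-2}))$, which proves (iv).

We start from $\bar Z_{k_0}\approx1$. By (ii) and (iv), each excursion of $\bar Z_k$ below $1/L$ begins at a value $\gtrsim1/L$. So (iii) gives $\bar Z_k^{-2}\lesssim L^2+k-k_0$. By (i) and (ii), an excursion above $L$ that begins at step $k+1$ begins at a value $\lesssim\max(L,1/\bar Z_k)$. So (iv) gives $\bar Z_k^2\lesssim L^2+k-k_0$. With (ii), this shows $|\eta|^{0.15}\lesssim Z_{k+1}\lesssim|\eta|^{-0.15}$, which closes the induction.

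Throughout this period $a$ and $b$ are exponentially small, $|\beta|\le1$, and $|\mu|=|\langle X,U\rangle|\le\|T\|\le2$. Hence $\langle X,W\rangle=O(|\eta|)$, and $\|T-X\|\ge\langle T-X,W\rangle=1-o(1)$. □

### 4.2 Reaching the Valley Floor

From now on $\eta>0$. For $I\subseteq\{1,\dots,d\}$, let $X_I$ be the coefficient of $X$ on the tensor with factors $v_i$ for $i\in I$ and $u_i$ otherwise. Write $a_I=\prod_{i\in I}a_i$, and similarly for $b,t,\delta$. Then $T_\emptyset=1+\eta$, $T_I=\eta t_I$ for $I\ne\emptyset$, and $X_I=\alpha_1a_I+\alpha_2b_I$. A subscript such as $\ge3$ restricts a tensor to the sets with $|I|\ge3$.

We measure progress by

$$\Gamma=\|T_{\ge3}\|^2-\|R\|^2=-\|R_{\le2}\|^2+2\langle T_{\ge3},X\rangle-\|X_{\ge3}\|^2. \tag{14}$$

Each step increases $\Gamma$ by $\|\Delta X\|^2$. With $\chi=\alpha_1\alpha_2/\mu$, direct expansion gives $X_\emptyset=\mu$, $X_i=\mu(a_i+\beta\delta_i)$ and

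$$\begin{aligned}X_{ij}&=\frac{X_iX_j}{\mu}+\chi\delta_i\delta_j,\\ X_{ijl}&=\frac{X_iX_jX_l}{\mu^2}+\frac{\chi}{\mu}\big(X_i\delta_j\delta_l+X_j\delta_i\delta_l+X_l\delta_i\delta_j\big)+\chi(1-2\beta)\delta_i\delta_j\delta_l .\end{aligned} \tag{15}$$

Fitting all coefficients with $|I|\le2$ leaves $\beta$ free. This one-parameter family is the floor of the valley, and the coefficients with $|I|=3$ give it a slope.

**Lemma 4.2.** *Within $2L$ steps after a positive run, and after possibly exchanging the terms, ALS reaches a state with $\alpha_1\approx\alpha_2\approx1$, with $-a_i\approx b_i\approx\sqrt\eta$ for all $i$, and with $|\Gamma|\lesssim\eta^{5/2}$.*

*Proof.* Exchange the terms if necessary so that $\delta_k>0$ in the run. Then $\beta_k\approx1-\beta_k\approx1$, and (6) gives $-a_k\approx b_k\approx\sqrt\eta$. For a window of such entries, (3) and (4) give

$$-\frac{a_k}{t_k}=\frac{\eta}{P_1/S}\big(1+\tilde O(\sqrt\eta)\big),\qquad \frac{b_k}{t_k}=\frac{\eta}{P_2/S}\big(1+\tilde O(\sqrt\eta)\big).$$

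Here $P_1/S$ is a weighted average of the $b_i/t_i$, and $P_2/S$ is a weighted average of the $-a_i/t_i$. So the largest of the numbers $|\log(|a_i|/(t_i\sqrt\eta))|$ and $|\log(b_i/(t_i\sqrt\eta))|$ grows by at most $\tilde O(\sqrt\eta)$ per step. Thus $-a_k\approx b_k\approx\sqrt\eta$ for all $2L$ steps.

In (7), all weights are now at least some $\lambda\gtrsim1$, and the error is $\tilde O(\eta)$. A given $\beta_k$ enters each of the next $d-1$ averages. So every $d-1$ steps the oscillation of $\beta$ over the window shrinks by the factor $1-\lambda$, up to $\tilde O(\eta)$. After $L$ steps it is $\tilde O(\eta)$. During the next $L$ steps, $\beta_k=\beta_*+O(\sqrt\eta)$ for a fixed $\beta_*$ with $\beta_*\approx1-\beta_*\approx1$.

In this second period define $r_k$ by $\delta_k=e^{r_k}t_k\sqrt{\eta/(\beta_*(1-\beta_*))}$. By (6),

$$r_k=\log\sum_{i\in I_k}\frac{\delta_i^2}{Q_k}e^{-r_i}+\tilde O(\sqrt\eta)=-\sum_{i\in I_k}\lambda_{ki}r_i+\tilde O(\sqrt\eta).$$

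By the mean value theorem, the $\lambda_{ki}$ are $\gtrsim1$ and sum to $1$ over $i$. Substitute the formula for $r_k$ into the formula for $r_{k+1}$. The coefficient of $r_{k-1}$ receives two contributions of opposite sign, so the moduli of all coefficients sum to at most $1-\lambda'$, with $\lambda'\gtrsim1$. Hence all $r_i$ are $\tilde O(\sqrt\eta)$ at the end of the period.

At that time, by (6),

$$a_i+\beta\delta_i=\eta t_i+\tilde O(\eta^{3/2}),\qquad \beta(1-\beta)\delta_i\delta_j=\eta t_it_j+\tilde O(\eta^{3/2}).$$

From $\langle R,X\rangle=0$ we get $\mu=1+\eta+\tilde O(\eta^2)$. So (15) gives $\|R_{\le2}\|\lesssim\eta^{3/2}$. The remaining terms of (14) are $\tilde O(\eta^{5/2})$. □

### 4.3 An Invariant Region

Fix $\gamma_0\lesssim\eta^{5/2}$ such that $\Gamma\ge-\gamma_0$ in the state of Lemma 4.2. Let $\Omega$ be the set of states that are produced by a micro-step and satisfy

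$$\alpha_1,\alpha_2>0,\qquad -e^{-c_0d}\le a_i<0<b_i<t_i\ \text{ for all }i,\qquad \Gamma\ge-\gamma_0 .$$

Thus in every mode the factors of $X$ interlace with those of $T$. Let $q$ be the second largest of the $b_i$. A state of $\Omega$ is a **floor state** if $q\le e^{-\sqrt d}$, and an **exit state** otherwise. Lemma 4.2 provides a floor state.

**Lemma 4.3.** *In a floor state, put $s=\sqrt{\eta/\chi}$. Then*

$$\sqrt\eta\le s=O_*(e^{-\sqrt d}),\qquad \delta_i=(1+o(1))\,s\,t_i,\qquad b_i\gtrsim s,\qquad \Gamma\le O_*(\eta^2s).$$

*Moreover $|R_I|\le\eta\,d^{C(|I|+1)}$ for all $I$, and $R_I=(1+o(1))\eta t_I$ for $|I|=3$.*

*Proof.* Let $\bar q=\max(q,\max_i|a_i|)\le e^{-\sqrt d}$, and let $\mathcal X$ be the largest $X_I$ with $|I|=2$. For such $I$, both summands of $X_I=\alpha_1a_I+\alpha_2b_I$ are positive. Keeping the two largest factors of each product, we get

$$|X_I|\le2\mathcal X\,\bar q^{\,|I|-2}\qquad\text{for }|I|\ge2.$$

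Now (14) gives $\|R_{\le2}\|^2\le\gamma_0+O_*(\eta\mathcal X\bar q)$, while $\mathcal X\le O_*(\eta)+\|R_{\le2}\|$. It follows that $\|R_{\le2}\|=O_*(\eta e^{-\sqrt d/2})$ and $\mathcal X=O_*(\eta)$. This proves the statements about $R_I$.

It also shows that $\mu=1+o(1)$, that $X_i=(1+o(1))\eta t_i$, and by (15) that $\chi\delta_i\delta_j=(1+o(1))\eta t_it_j$ for all $i\ne j$. Hence $\delta_i=(1+o(1))st_i$. We have $s\ge\sqrt\eta$ because $\chi\le\mu/4$. Since $\frac12\min_i\delta_i\le\bar q\le\max_i\delta_i$, the numbers $s$ and $\bar q$ agree up to a power of $d$. This gives the upper bound on $s$ and, by (14), the bound on $\Gamma$.

Finally, $b_i=X_i/\mu+(1-\beta)\delta_i$, so it remains to show that $1-\beta\gtrsim1$. Suppose $\beta\ge3/4$. Then (15) gives $X_I\le-\eta st_I/3$ for $|I|=3$, while the sets with $|I|\ge4$ contribute $O_*(\eta^2s^2)$ to $\langle T_{\ge3},X\rangle$. So $-\gamma_0\le\Gamma\le-d^{-C}\eta^2s$. Hence $s\lesssim\sqrt\eta$, and $\alpha_1\ge\chi\gtrsim1$. □

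**Lemma 4.4.** *Every micro-step maps $\Omega$ into itself. A step on mode $j$ satisfies*

$$|\Delta\alpha_1|+\alpha_1|\Delta a_j|+\|x(b)\|\big(|\Delta\alpha_2|+\alpha_2|\Delta b_j|\big)=O_*\Big(\frac{\|\Delta X\|}{\max_{i\ne j}\delta_i}\Big). \tag{16}$$

*Proof.* In $\Omega$ we have $0<G_{12}<1<G_{ll}$ and $0<K_1<1<K_2$. So $N_1,N_2,M_2>0$. In each mode,

$$(1+b_i^2)(1+t_ia_i)-(1+a_ib_i)(1+t_ib_i)=(b_i-a_i)(b_i-t_i)<0.$$

Multiplying these inequalities over $i\ne j$ gives $M_1<0$. By (3), the new values satisfy $\alpha_2>0$ and $0<b_j<t_j$. The conditions on $\alpha_1$ and $a_j$ follow once we show $\eta|M_1|/N_1\lesssim e^{-2c_0d}$.

In a floor state, $|M_1|=O_*(s)$ by (4), and $N_1\ge G_{22}-1\gtrsim s^2$ by Lemma 4.3. So $\eta|M_1|/N_1\lesssim\eta/s\le\sqrt\eta$. In an exit state, $|M_1|\le K_2$ and $N_1\ge G_{22}-1\gtrsim G_{22}$. Since

$$\max_{y}\ \cos\phi_i\,\frac{1+t_iy}{1+y^2}=\frac{1+\cos\phi_i}{2}, \tag{17}$$

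the bound follows from (2). As $\Gamma$ does not decrease, $\Omega$ is invariant.

The change in the weighted factor of term $l$ has norm at most $\|\Delta X\|/(\|x_l\|\sin\angle(x_1,x_2))$. The angle between $x_1$ and $x_2$ is at least the angle in any one mode $i\ne j$, whose sine is at least $d^{-C}\delta_i$. This gives (16). □

### 4.4 Progress Along the Floor and Out of the Valley

For a pass starting in $\Omega$, let $\varepsilon$ be the sum of $\|\Delta X\|$ over its $d$ steps. The pass increases $\Gamma$ by at least $\varepsilon^2/d$.

**Lemma 4.5.** *A pass starting in a floor state has $\varepsilon\ge d^{-C}\eta s^2$.*

*Proof.* We may assume $\varepsilon\le\eta s^2$. Let $a,b,R$ refer to the start of the pass. Both weights are at least $\chi=\eta/s^2$. Applying (16) step by step, the weights change by $O_*(\varepsilon/s)$, and each $a_i$ and $b_i$ changes by $O_*(\varepsilon s/\eta)$. These changes are negligible relative to $\chi$ and $\delta_i$, respectively.

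Put $\psi(y)=\langle R,x(y)\rangle$. After the step on mode $j$, the new residual is within $\varepsilon$ of $R$ and is orthogonal to $v_j\otimes x_1$ and $v_j\otimes x_2$. So $|\partial_j\psi|\le2\varepsilon$ at the values of $a$ and $b$ current at that step. By Lemma 4.3, the second derivatives of $\psi$ are $O_*(\eta)$ for $\|y\|=O_*(s)$. Therefore $\partial_j\psi(a)$ and $\partial_j\psi(b)$ are $O_*(\varepsilon)$ for every $j$.

Now let $\varphi(\lambda)=\psi(a+\lambda\delta)$. Then $\varphi(0)=\varphi(1)=0$ and $\varphi'(0)+\varphi'(1)=O_*(\varepsilon s)$. The trapezoid rule applied to $\varphi'$ gives, for some $\lambda\in(0,1)$,

$$\varphi'(0)+\varphi'(1)=\tfrac16\varphi'''(\lambda)=\sum_{|I|=3}R_I\delta_I+O_*(\eta s^4)\ge d^{-C}\eta s^3 .$$

Comparing the two estimates proves the lemma. □

For exit states we use $\Gamma'=\|T_{\ge2}\|^2-\|R\|^2$. It differs from $\Gamma$ by a constant, and it lies in $[d^{-C}\eta^2,1]$ throughout $\Omega$.

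**Lemma 4.6.** *A pass starting in an exit state either multiplies $\Gamma'$ by at least $1+L^{-3}$ or ends with $\|T-X\|=o(1)$.*

*Proof.* Put

$$\nu=\|x(b)\|,\qquad \mathcal K=\prod_i(1+t_ib_i),\qquad \Phi=\eta\mathcal K/\nu,\qquad \bar\alpha=\Phi/\nu .$$

Since $\mathcal K\ge\nu^2\ge1$, we have $\eta\le\bar\alpha\le\Phi\le\eta\mathcal K$. By (17), $\bar\alpha\le e^{-2c_0d}$.

*A priori bounds.* We have $\langle x(a)_{\ge2},x(b)_{\ge2}\rangle=\prod_i(1+a_ib_i)-1-\sum_ia_ib_i\ge0$. So $\alpha_1\|x(a)_{\ge2}\|$ and $\alpha_2\|x(b)_{\ge2}\|$ are both at most $\|X_{\ge2}\|$. Also $\|x(b)_{\ge2}\|\gtrsim\nu$ because $q\gtrsim1$, and $\langle T_{\ge2},x(a)\rangle=O_*(\eta\|x(a)_{\ge2}\|)$. Hence $\langle T_{\ge2},X\rangle\lesssim\Phi\|X_{\ge2}\|$. From

$$0<\Gamma'\le2\langle T_{\ge2},X\rangle-\|X_{\ge2}\|^2$$

we conclude that $\Gamma'\lesssim\Phi^2$, that $\|X_{\ge2}\|\lesssim\Phi$, and that $\alpha_2\lesssim\bar\alpha$.

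In the step that produced the state, $M_2\ge K_2-1\gtrsim\mathcal K$ and $\det G\le2\nu^2$. So (3) gives $\alpha_2\gtrsim\bar\alpha$.

If $\varepsilon>\Phi/L$, the first alternative holds, because $\Gamma'\lesssim\Phi^2$. Assume from now on that $\varepsilon\le\Phi/L$.

*Approximate stationarity.* By (16), each $b_i$ changes by $\tilde O(1/L)$ during the pass, and $\alpha_2$ changes by a factor $1+\tilde O(1/L)$. The relation $\langle R,x(a)\rangle=0$ gives $\alpha_1=1+\tilde O(e^{-c_0d})$ throughout. The same estimate holds for $G_{11}$, $G_{12}$ and $K_1$.

Let $a,b,\alpha_l,R$ now refer to the end of the pass. For each $j$, the last formula in (3) gives

$$\alpha_2b_j\Big(\prod_{i\ne j}(1+b_i^2)-1\Big)=\eta t_j\Big(\prod_{i\ne j}(1+t_ib_i)-1\Big)\big(1+\tilde O(1/L)\big).$$

It follows that $b_j\gtrsim1$ for every $j$. After multiplication by $b_j$, it also follows that

$$\sum_{|I|\ge2,\ I\ni j}b_I(\eta t_I-\alpha_2b_I)=\tilde O(\eta\mathcal K/L). \tag{18}$$

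At the step on mode $j$, orthogonality to $v_j\otimes x_1$ reads $\eta t_jK_1=\alpha_1a_jG_{11}+\alpha_2b_jG_{12}$. Hence, at the end of the pass, $|a_j|\lesssim\bar\alpha$ and $R_j=\tilde O(\bar\alpha/L)$. Then $\langle R,x(a)\rangle=0$ gives $R_\emptyset=\tilde O(\bar\alpha^2)$. Since also $\sum_{|I|\ge2}a_Ib_I=\tilde O(\bar\alpha^2)$, the relation $\langle R,x(b)\rangle=0$ gives

$$\sum_{|I|\ge2}b_I(\eta t_I-\alpha_2b_I)=\tilde O(\eta\mathcal K/L). \tag{19}$$

*Conclusion.* Put

$$\Lambda_I=\log\frac{\eta t_I}{\alpha_2b_I}=\log\frac{\eta}{\alpha_2}+\sum_{j\in I}\log\frac{t_j}{b_j}.$$

Multiply (19) by $\log(\eta/\alpha_2)$ and (18) by $\log(t_j/b_j)$, and add over $j$. The multipliers are $O(d)$, so

$$\sum_{|I|\ge2}t_Ib_I\,(1-e^{-\Lambda_I})\Lambda_I\lesssim\mathcal K/L .$$

For every real $\Lambda$ we have $(1-e^{-\Lambda})\Lambda\ge\frac12\min(1,\Lambda^2)$. Fix $j$, and pair each $I\not\ni j$, $|I|\ge2$, with $I\cup\{j\}$. One set in each pair has $|\Lambda|\ge\frac12\log(t_j/b_j)$. The two weights in a pair differ by the factor $t_jb_j\approx1$, and the weights $t_Ib_I$ of these sets sum to $\gtrsim\mathcal K$. Hence $\log(t_j/b_j)\lesssim L^{-1/2}$ for every $j$.

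So $x(b)$ makes an angle $o(1)$ with $W$, while $x(a)$ makes an angle $o(1)$ with $U$. Since $X$ is the projection of $T$ onto a subspace containing both, $\|T-X\|=o(1)$. □

**Proposition 4.7.** *If a positive run occurs within the first three passes, then $\tau\approx\eta^{-3/2}$.*

*Proof.* Start from the floor state of Lemma 4.2, in which $\chi=\chi_0\approx1$. By Lemma 4.4, all later states lie in $\Omega$.

*Lower bound.* Suppose that $\chi$ first drops below $\chi_0/2$ after $N$ steps. A floor state with $\chi\ge\chi_0/2$ has all $\delta_i\approx\sqrt\eta$. A step changes only one mode, so the next state is again a floor state, and Lemma 4.3 gives it $s\approx\sqrt\eta$. Thus all states up to and including the $N$-th have $|\Gamma|\lesssim\eta^{5/2}$, and hence $\|R\|=1-o(1)$. The same would hold forever if $\chi$ never dropped. Over these $N$ steps,

$$\sum\|\Delta X\|^2\lesssim\eta^{5/2}.$$

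Since $|\Delta\chi|\le|\Delta\alpha_1|+|\Delta\alpha_2|$, estimate (16) and the Cauchy–Schwarz inequality give

$$1\lesssim\sum|\Delta\chi|\lesssim\eta^{-1/2}\sum\|\Delta X\|\lesssim\eta^{-1/2}\big(N\eta^{5/2}\big)^{1/2}.$$

Therefore $N\gtrsim\eta^{-3/2}$, and $\tau\ge N/d\gtrsim\eta^{-3/2}$.

*Upper bound.* Consider the passes that start in a floor state with $s\in(\bar s/2,\bar s]$, where $\bar s\ge\sqrt\eta$. By Lemma 4.3, at the start of each of them $\Gamma$ lies in a fixed interval of length $\lesssim\eta^2\bar s$. By Lemma 4.5, each increases $\Gamma$ by $\gtrsim\eta^2\bar s^4$. Since $\Gamma$ never decreases, there are $\lesssim\bar s^{-3}\le\eta^{-3/2}$ such passes. Only $O(d)$ dyadic values of $\bar s$ occur.

By Lemma 4.6, at most $L^4$ passes can start in an exit state before the error is $o(1)$. Hence $\tau\lesssim\eta^{-3/2}$. □

## 5 Discussion and Implications

### 5.1 Primary Conclusions

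For the targets of Section 2.1, the analysis gives the following picture.

- Swamps do not require nearly collinear components or the absence of a best approximation. They occur with non-vanishing probability when the components are almost orthogonal and an exact fit exists.
- When $\eta>0$, with probability at least $p/4-o(1)$, ALS locks within three passes, reaches the valley floor in $e^{o(d)}$ passes, and exits after $\eta^{-3/2+o(1)}$ passes.
- The exponent $3/2$ comes from two scales. The colliding terms settle at a separation $s\approx\sqrt\eta$. At separation $s$ the available decrease of the squared error is of order $\eta^2s$, while a pass is guaranteed to gain about $\eta^2s^4$.
- Making the components more nearly orthogonal makes these swamps longer.

Several questions remain open. We have not shown that one can take $p=1$ for every fixed law of the angles. For locked runs that are not positive, which include all locked runs with $\eta<0$, we prove only the lower bound and do not decide whether the swamp is transient. The results are asymptotic in $d$, and they do not cover higher rank or rounding errors.

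### 5.2 Algorithmic Implications

A cost per pass that is linear in $d$ does not make a single run of ALS efficient. On these targets the expected number of passes is at least $e^{cd}$ for some $c>0$, and at least $e^{(3\kappa/2-o(1))d}$ when $\eta>0$.

A stopping test based on the decrease of the error can mistake the swamp for convergence. In the proof of Proposition 4.7, the squared error falls by only $\tilde O(\eta^{5/2})$ over about $\eta^{-3/2}$ steps, although the same run later reduces it to $o(1)$.

Finally, restarting is exponentially better than waiting. In the constant angle model, Theorem 2.1(a) shows that restarting after every unsuccessful pass succeeds after at most $2+o(1)$ passes on average.
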